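# THE PRICE OF THE MIN-COST ASSIGNMENT STRATEGY FOR VEHICLE SHARING RELOCATION IN THE EUCLIDEAN PLANE

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** A common way to rebalance a vehicle sharing system is to assign excess vehicles to deficit stations at minimum total distance, and only then to route a carrier of capacity $k$. For general distances, the known guarantee of this strategy is $k+1$. We determine its worst-case ratio in the Euclidean plane, for non preemptive relocation without time limit and with an optimal routing step: it is $\Theta(\sqrt{\log k})$. If the assignment may cost $1+\varepsilon$ times the minimum, with $\varepsilon\le 1/2$, the best ratio that can be guaranteed is $\Theta(\sqrt{\log\min(k,1/\varepsilon)})$. The upper bounds come from a Dial-a-Ride theorem: non crossing requests in the plane can always be served within a factor $O(\sqrt{\log k})$ of the tour and flow lower bounds. In contrast, the ratio can be $\Omega(k^{1/6})$ in Euclidean dimension 5, and in the Manhattan plane when ties are badly broken.

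**Keywords:** Vehicle sharing, min-cost assignment, Dial-a-Ride, worst-case analysis.

## 1 INTRODUCTION

In a one-way *vehicle sharing* system, vehicles pile up at some stations and run short at others. The static *Vehicle Sharing Relocation* problem (VSR) asks for a shortest tour along which a *carrier* of capacity $k$ restores the balance. It involves two decisions:

– an *assignment*, which says how many vehicles go from each *excess* station to each *deficit* station;

– a *routing*, which serves the resulting requests. This is a *Pick-up and Delivery* (PDP), or *Dial-a-Ride*, problem.

When both decisions are taken together, constant approximation factors are known: 5 by Charikar, Khuller and Raghavachari [4], and recently 3.25 by He and Zhang [8]. Quilliot, Deleplanque, Sarbinowski and Wagler [11] take them one after the other. Their *Shortest Cost/Distance strategy* first fixes a min-cost assignment, which minimizes the total displacement of the vehicles. Their Theorem 6 gives the ratio $k+1$ and states that it is best possible for general distances. The same factor appears in the analysis of the ReOpt algorithm [2].

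Yet the stations in the experiments of [11] lie in the plane, and there the strategy ends within about 20 to 40% of a lower bound. This suggests a question which does not seem to have been asked: *in the plane, how much can be lost by committing to a min-cost assignment?*

The Dial-a-Ride literature does not settle it. The ratios obtained for general requests, such as $O(\sqrt k\log n)$ (see [5, 7]) or $\tilde O(n^{1/4})$ [12] for $n$ locations, compare a routing with the best routing of the *same* requests. A comparison with the VSR optimum amounts to a comparison with the classical tour and flow lower bounds. These bounds are tight up to a constant on a line [9]. In the plane they can be off by $\Omega(n^{1/8}/\log^3 n)$ for general requests [7].

We use one property of min-cost assignments: their segments do not cross. We show that this property reduces the polynomial gap to $\Theta(\sqrt{\log k})$, and that min-cost assignments attain this order. Throughout, relocation is non preemptive and has no time limit. The upper bounds are constructive, but their constants are large and have not been optimized.

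The paper is organized as follows. Section 2 sets the models, and Section 3 estimates the VSR optimum. Section 4 proves the routing theorem for non crossing requests. Section 5 applies it to exact and approximate min-cost assignments. Section 6 provides matching worst-case instances, and shows what happens when crossings are not excluded.

## 2 VSR AND PICK-UP AND DELIVERY MODELS

### 2.1 Tours and Assignments

**VSR Instances:** We are given $n$ stations with a symmetric metric $d$, integers $v(x)$ with $\sum_x v(x)=0$, a station *Depot* with $v(\mathit{Depot})=0$, and a capacity $k$. A *tour* starts and ends empty at *Depot* and never carries more than $k$ vehicles. It loads $v(x)$ vehicles at each excess station ($v(x)>0$) and unloads $-v(y)$ at each deficit station ($v(y)<0$), in any number of visits. No other operation is allowed. We denote by $OPT$ the least length of a tour.

This is the *Non Preemptive VSR* model of [11] with $\mathit{CAP}=k$, $\mathit{COST}=\mathit{DIST}=d$, $\mathit{T\text{-}Max}=+\infty$ and $\alpha=\delta=0$. Since tours can be concatenated, one carrier is enough.

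An *assignment* is a non negative integral matrix $Q=(Q_{x,y})$, $x$ excess, $y$ deficit, with row sums $v(x)$ and column sums $-v(y)$. We use the following notation:

- $W(Q)=\sum Q_{x,y}\,d(x,y)$ is the cost of $Q$, and $W$ is the minimum cost. We call $Q$ *$\varepsilon$-optimal* if $W(Q)\le(1+\varepsilon)W$.
- $PDP(Q)$ is the least length of a tour which brings exactly $Q_{x,y}$ vehicles from $x$ to $y$. Thus $OPT=\min_Q PDP(Q)$.
- $T$ is the length of a shortest circuit through *Depot* and all stations with $v(x)\neq0$.

The *riding time* of a tour is the total distance travelled by the vehicles. For a tour of length $L$, it lies between $W$ and $kL$. This gives the tour and flow bounds:
$$OPT\ge\max(T,\,W/k).\tag{E1}$$

### 2.2 Requests and Trips

A *request* is an origin-destination pair for one vehicle. For a finite family $R$ of requests, $W(R)$ denotes the sum of their lengths. We view an assignment as such a family.

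A *trip* is a sequence of loadings and unloadings which serves some of the requests without intermediate drop, starts and ends empty, and respects the capacity. Its length is that of the closed polygon through its operations. Let $\mathrm{Trip}_k(R)$ be the least total length of trips which together serve $R$.

This quantity is subadditive in $R$, non increasing in $k$, and at most $2W(R)$. Moving one endpoint by a distance $\eta$ changes it by at most $2\eta$. Inserting each trip into a shortest circuit at its first station gives
$$PDP(Q)\le T+\mathrm{Trip}_k(Q).\tag{E2}$$

The next lemma is a form of the known result for the line [5, 9].

**Lemma 1.** *Suppose that both ends of every request of $R$ are marked on a polygonal path of length $\Lambda$. Let $\Sigma$ be the sum, over the requests, of the distance along the path between their two marks. Then $\mathrm{Trip}_k(R)\le4(\Lambda+\Sigma/k)$.*

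**Proof.** View the requests as closed intervals of $[0,\Lambda]$. For $i=1,2,\dots$, let $U_i$ be the union of the remaining intervals, and remove an inclusion-minimal subfamily $F_i$ which covers $U_i$. The sets $U_i$ decrease, and $\sum_i|U_i|\le\Sigma$. By minimality, taking alternate intervals from left to right splits $F_i$ into two families of disjoint intervals.

For $t\ge0$, the families $F_{tk+1},\dots,F_{tk+k}$ can therefore be served by going twice back and forth over each component of $U_{tk+1}$, each request being served in its own direction. For $t\ge1$, $|U_{tk+1}|$ is at most the mean of the $k$ preceding values $|U_i|$. Hence $\sum_t|U_{tk+1}|\le\Lambda+\Sigma/k$. □

## 3 BOUNDS ON THE VSR OPTIMUM

The following construction is the tour partitioning of [4]. We also keep track of the cost of the assignment that it produces.

**Lemma 2.** *Let $1\le c\le k$ be an integer. There is an auxiliary instance, whose excess and deficit stations are located at non neutral stations of the given one, such that a min-cost assignment $R'$ of it satisfies $W(R')\le W/c+T$. Moreover, the given instance has an assignment $Q$ with*
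$$W(Q)\le W+2cT,\qquad PDP(Q)\le3T+\mathrm{Trip}_{\lfloor k/c\rfloor}(R').$$

**Proof.** Split the stations into copies with $v=\pm1$ and list them along a shortest circuit. Cut the list whenever the partial sum of $v$ is a multiple of $c$. This yields three kinds of pieces, whose lengths add up to at most $T$.

- A piece of sum $0$ can be served alone, in one of its two directions, with load at most $c$.
- A piece of sum $c$ can be served forwards, starting empty, with load at most $c$. It produces a *bundle* of $c$ vehicles at its last station.
- A piece of sum $-c$ can be served forwards, with load at most $c$, by starting with a bundle at its first station.

The auxiliary instance has one unit of excess where a bundle is produced, and one unit of deficit where a bundle is needed. Call $v'$ its supply vector. The moves inside the pieces form a flow with supplies $v-cv'$ and cost at most $cT$. Adding its reverse to an optimal flow for $v$ gives a flow for $cv'$. Hence $cW(R')\le W+cT$.

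Now send the bundles according to $R'$. This defines an assignment $Q$ with $W(Q)\le cT+cW(R')\le W+2cT$.

To route it, divide the carrier into $\lfloor k/c\rfloor$ compartments of size $c$ and follow optimal trips for $R'$. Replace each loading or unloading of a bundle by a round trip over its piece, using the compartment of that bundle. Serve each piece of sum $0$ by a round trip of its own. These round trips add at most $2T$, and (E2) concludes. □

Taking $c=k$ and using $\mathrm{Trip}_1(R')\le2W(R')$, we see that (E1) is tight up to a constant in every metric:
$$OPT\le5T+2W/k.\tag{E3}$$

## 4 A ROUTING SCHEME FOR NON CROSSING REQUESTS

Two requests of the Euclidean plane *cross* if their segments are not collinear and share a point interior to both.

**Theorem 1.** *Let $R$ be a family of pairwise non crossing requests in the Euclidean plane, whose endpoints lie on a circuit of length $T$. Let $k\ge2$ and $B=\lceil\log_2k\rceil$. For every integer $\lambda\ge1$,*
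$$\mathrm{Trip}_k(R)=O\big(\lambda T+\lceil B/\lambda\rceil\,W(R)/k\big).$$
*In particular, $\mathrm{Trip}_k(R)=O(\sqrt{\log k})\,(T+W(R)/k)$. All constants are absolute.*

The requests will be split by scale into $O(\lambda)$ groups. For each group we build a short tree, turn it into an ordering which visits nested clusters one after the other, and derive trips from this ordering. Planarity of the requests is used only to build the tree.

We rely on one external result, due to Levcopoulos and Lingas [10]. Every finite set of points of the plane has a straight-line *spanner* whose length is at most 11 times that of a minimum spanning tree, and in which any two of the points are joined by a path at most 3 times longer than their distance.

### 4.1 Splitting the Requests into Groups

Discard the requests of length zero. Shorten the others slightly at both ends, so that only collinear segments still meet. Then translate them sideways by distinct, much smaller amounts. This makes the segments pairwise disjoint, and changes $T$, $W(R)$ and $\mathrm{Trip}_k(R)$ arbitrarily little. So we assume that they are disjoint and, after scaling, of length at least 1.

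A request of length $\ell$ has *level* $j$ if $64\ell\le2^j<128\ell$. Its *box* is the closed axis-parallel square of side $12\ell$ centred at its origin. Fix an integer $M$ such that $2^M$ is at least 128 times the diameter of the set of endpoints. We sort the requests according to four criteria.

1. *Direction.* Either the slope lies in $[-1,1]$, or it does so once the axes are exchanged.
2. *Grid.* We use the shifted grids of [3]. For $a\in\{0,1,2\}$ and $j\le M$, consider the half-open squares of the lattice $2^j\mathbb Z^2+(a2^M/3)(1,1)$. For fixed $a$, they are nested as $j$ varies. For fixed $j$, the lines of the three grids are distinct and $2^j/3$ apart. As $12\ell<2^j/3$, a box of level $j$ meets at most one vertical line and one horizontal line. So, for some $a$, it lies in a single square of level $j$. We say that the request *belongs* to this square.
3. *Block.* Choose $s\in\{0,B\}$ so that $j\in(b+B,\,b+2B]$ for some $b\in s+2B\mathbb Z$. The intervals $(b,\,b+2B]$ with $b\in s+2B\mathbb Z$ are called *blocks*.
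4. *Residue.* We record $j$ modulo $\lambda$.

This gives at most $12\lambda$ groups. Within a group, a block contains at most $g=\lceil B/\lambda\rceil$ levels which are used by requests. Put $c=\lceil k/g\rceil$, so that $k\le cg\le2k$.

From now on $R$ denotes one group, with slopes in $[-1,1]$. By subadditivity, it is enough to prove
$$\mathrm{Trip}_k(R)=O(T+W(R)/c).\tag{E4}$$

### 4.2 Building a Tree

**Lemma 3.** *There is a tree $H$ with straight edges and length $O(T+W(R)/c)$, whose vertex set $V$ contains all endpoints. There are also partitions $\mathcal P_j$ of $V$, $j\ge1$, each refining the next and equal to $\{V\}$ for $j\ge M$, such that:*

(a) *each part of $\mathcal P_j$ spans a subtree of $H$ and has diameter at most $\sqrt2\cdot2^j$;*

(b) *each request of level $j$ has both ends in one part of $\mathcal P_j$, and no part holds more than $200c$ requests of level $j$.*

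**Proof.**

**Step 1: Leaves.** The vertical lines through the endpoints cut the plane into strips. The segments which span a strip are ordered from bottom to top. Fill the space between two consecutive ones with their convex combinations, and the space beyond the extreme ones with their vertical translates. Fill the strips without segments with horizontal lines.

Joining these pieces from strip to strip partitions the plane into *leaves*. Each leaf is the graph of a piecewise linear function with slopes in $[-1,1]$, and each request lies on one leaf. The *height* of a leaf, and of all its points, is its ordinate at abscissa $0$.

**Step 2: Cuts.** Let $S$ be a square of level $j$. The requests which belong to $S$ have horizontal extent more than $2^j/182$, so at most 182 of them have the same height. Scan their heights upwards. Whenever at least $c$ requests have been passed since the last cut, put a *cut* just above the current height, at a value which is the height of no request of $R$.

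If $m$ requests belong to $S$, this creates at most $m/c$ cuts. They separate these requests into sets of size at most $200c$.

The cuts of $S$ and of its ancestors divide the real line into open intervals. A *cell* of level $j$ is the set of points of $S$ whose height lies in one of these intervals. Cells of the same level are disjoint, and for $j<M$ each lies in a cell of the next level.

Let $\eta>0$ be smaller than every difference between a cut and the height of a request. For each cut $t$ of each square $S$, draw the arcs of the two leaves of heights $t\pm\eta$ over the horizontal extent of $S$. These two arcs have total length $O(2^j)$, and every request of $S$ is longer than $2^j/128$. So all the arcs together have length $O(W(R)/c)$.

**Step 3: Routes.** Take a spanner of the endpoints, of length at most $11T$. Consider a request of length $\ell$ which belongs to $S$, and let $(t^-,t^+)$ be the height interval of its cell. Start from a spanner path of length at most $3\ell$ between its ends.

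Every maximal portion of this path which lies above the leaf $t^+-\eta$ begins and ends on that leaf. Replace it by the arc of the leaf with the same ends. Do the same below the leaf $t^-+\eta$. (An infinite bound needs no treatment.)

Since leaves have slopes in $[-1,1]$, the resulting *route* stays in the box of the request, hence in $S$. It therefore lies in the cell of the request, and it uses only spanner edges and arcs drawn in Step 2.

**Step 4: The tree.** Let $G$ be the union of the spanner and the routes, subdivided into a finite straight-line graph with vertex set $V$. It is connected, has length $O(T+W(R)/c)$, and has diameter at most $2^M$ as a point set.

For $j<M$, let $\mathcal P_j$ be the partition of $V$ into the connected components formed by the routes of level at most $j$. Each such route lies in a cell of level $j$, and these cells are disjoint. So each part is a single vertex or lies in one cell. This gives the diameter bound and (b).

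Finally, build a spanning tree $H$ of $G$ greedily, scanning the edges of the routes by increasing level and the other edges last. Then every part spans a subtree of $H$. □

### 4.3 Ordering the Vertices

A depth-first traversal of $H$ may leave a part and return to it many times. The next lemma removes these returns at all levels at once, while losing only a constant factor.

**Lemma 4.** *There is an ordering $\sigma$ of $V$ whose polygonal path has length $L=O(\mathrm{length}(H))$. There are also nested partitions $\mathcal C_j$ of $V$ into* clusters*, $j\in\mathbb Z$, made of singletons for $j\le0$ and equal to $\{V\}$ for $j\ge M$. Every cluster of $\mathcal C_j$ is an interval of $\sigma$ with diameter at most $2^{j+1}$, and property (b) holds for $\mathcal C_j$.*

**Proof.** We use the long-path decomposition of $H$ (see [1]). Root $H$. For each inner vertex, choose as its *main* child one which leads to a farthest descendant, distances being measured in $H$.

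Every other child $y$ starts a *branch*, made of the edge to its parent and of the chain of main children below $y$. The length $\mathrm{br}(y)$ of this branch is the largest distance in $H$ from the parent of $y$ to the subtree of $y$. Branches are edge-disjoint, so $\sum_y\mathrm{br}(y)\le\mathrm{length}(H)$.

**The clusters.** For $j\ge1$, put $\theta_j=2^{j-8}$. Let $K_j$ be what remains of $V$ after deleting the subtree of every non main child $y$ with $\mathrm{br}(y)<\theta_j$. Let $p_j(u)$ be the nearest ancestor of $u$ in $K_j$, possibly $u$ itself. Then $d(u,p_j(u))<\theta_j$ and $p_{j+1}\circ p_j=p_{j+1}$.

The clusters of $\mathcal C_j$ are the non empty sets $p_j^{-1}(P)$, for $P\in\mathcal P_j$. They span subtrees of $H$ and have diameter at most $\sqrt2\cdot2^j+2\theta_j\le2^{j+1}$.

Each part $P$ of $\mathcal P_j$ lies in one cluster. Indeed, if $P$ meets $K_j$, then its top vertex is in $K_j$, and so $p_j(P)\subseteq P$. Otherwise $p_j$ is constant on $P$.

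It follows that the partitions $\mathcal C_j$ are nested. If $p_j(u)$ and $p_j(u')$ share a part of $\mathcal P_j$, they share a part of $\mathcal P_{j+1}$. Hence their images $p_{j+1}(u)$ and $p_{j+1}(u')$ also share a part of $\mathcal P_{j+1}$.

A request of level $j$ is longer than $2\theta_j$, so the part which holds it meets $K_j$. Each cluster contains exactly one part which meets $K_j$. Hence (b) is preserved.

**Counting returns.** Let $\sigma_0$ be a preorder of $H$ in which main children come last. Its length is at most $2\,\mathrm{length}(H)$. In any ordering, a *$j$-run* is a maximal interval contained in one cluster of $\mathcal C_j$. It is a *$j$-return* if it is not the first run of that cluster. We claim that $\sigma_0$ has at most
$$N_j=\#\{y\text{ non main}:\ \mathrm{br}(y)\ge\theta_j\}$$
$j$-returns.

Let a return begin at $u'$, and let $u$ be the vertex before it. The top vertex of a cluster comes first in preorder, so the parent $x$ of $u'$ is in the cluster of $u'$. Thus $u\ne x$, and $u$ lies in the subtree of the sibling $y$ which precedes $u'$. This sibling is not a main child. If $y\notin K_j$, then $p_j(u)=p_j(x)$, which would put $u$ in the cluster of $u'$. So $y\in K_j$ and $\mathrm{br}(y)\ge\theta_j$. As $y$ determines $u'$, the claim follows.

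**Removing returns.** For $j=1,\dots,M$, we obtain $\sigma_j$ from $\sigma_{j-1}$ as follows. Scan the $j$-returns from left to right, and move each one just behind the earlier vertices of its cluster.

By induction, the clusters of $\mathcal C_i$, $i\le j$, are intervals of $\sigma_j$, and those of $\mathcal C_j$ appear in the order of their first vertices in $\sigma_0$. So the $j$-runs of $\sigma_{j-1}$ correspond to those of a subsequence of $\sigma_0$ which meets every cluster. Hence $\sigma_{j-1}$ has at most $N_j$ $j$-returns.

By the triangle inequality, a move adds at most three cluster diameters to the length: one for closing the gap, and two for the insertion. With $\sigma=\sigma_M$ we get
$$L\le2\,\mathrm{length}(H)+\sum_y\ \sum_{j:\ \theta_j\le\mathrm{br}(y)}3\cdot2^{j+1}=O(\mathrm{length}(H)).\qquad\square$$

### 4.4 Deriving the Trips

Along $\sigma$, each level contributes a load $O(c)$, but the number of levels is not bounded in terms of $k$. We now show that only the $g$ levels of one block matter. The stopping rule below is in the spirit of corona decompositions [6].

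**Lemma 5.** $\mathrm{Trip}_k(R)=O(L+W(R)/k)$.

**Proof.** Keep the partitions $\mathcal C_b$ with $b\in s+2B\mathbb Z$, from a level $b\le0$ up to a level $b\ge M$. Their clusters are the *nodes* of a rooted tree, whose leaves are singletons. For an interval $I$ of $\sigma$, its *chord* $\mathrm{ch}(I)$ is the distance between its first and last vertices.

**Excess.** Let $I$ be a union of consecutive children of a node $D$. Consider the path which crosses each of these children along its chord, and goes from one to the next as $\sigma$ does. Write its length as $\mathrm{ch}(I)+e(I)$, where $e(I)\ge0$. Put $e(D)=0$ when $D$ is a leaf.

If $I_1,\dots,I_m$ are disjoint unions of this kind in the same node $D$, shortcutting each of them shows that
$$\sum_i e(I_i)\le e(D).\tag{E5}$$
By telescoping, $\sum_De(D)=L-\mathrm{ch}(V)$.

**Stopping rule.** From the leaves upwards, define
$$E(D)=e(D)+\sum_{D'\text{ light child of }D}E(D'),$$
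and call $D$ *light* if $E(D)\le\mathrm{ch}(D)$, and *heavy* otherwise.

Define a path $\pi(D)$ from the first to the last vertex of $D$. It visits the children in order, crossing a heavy child along its chord and a light child $D'$ along $\pi(D')$. Its length is $\mathrm{ch}(D)+E(D)$, which is at most $2\,\mathrm{ch}(D)$ when $D$ is light.

Call $\pi(D)$ *principal* if $D$ is heavy or is the root. Every $\pi(D)$ is a subpath of a principal path. Each excess $e(D)$ is counted in exactly one principal path, so the principal paths have total length at most $\mathrm{ch}(V)+2\sum_De(D)\le2L$.

**Placing the requests.** Take a request of length $\ell$ and level $j\in(b+B,\,b+2B]$. Let $C\in\mathcal C_j$ and $D\in\mathcal C_{b+2B}$ be the clusters which contain it. Then $C$ is a union of consecutive children of $D$.

Move each end of the request to the first vertex of the child of $D$ which contains it. The displacement is at most $2^{b+1}\le2^j/k<128\ell/k$. All these moves together change $\mathrm{Trip}_k$ by $O(W(R)/k)$.

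Both ends now lie on the portion of $\pi(D)$ which crosses $C$. Since $\pi(D)$ crosses each child in at most twice its chord, this portion has length at most
$$2\,\mathrm{ch}(C)+2e(C)\le512\,\ell+2e(C).$$

We sum this over all requests. A cluster $C\in\mathcal C_j$ holds at most $200c$ requests of level $j$, and the block of $D$ contains at most $g$ used levels. By (E5), the sum is at most
$$512\,W(R)+400\,cg\sum_De(D)\le512\,W(R)+800\,kL.$$
Applying Lemma 1 to each principal path ends the proof. □

**Proof of Theorem 1.** Lemmas 3 and 4 give $L=O(T+W(R)/c)$. As $c\le k$, Lemma 5 yields (E4). Summing over the $12\lambda$ groups and using $c\ge k/g$ gives the first bound. The second follows with $\lambda=\lceil\sqrt B\rceil$. □

## 5 APPROXIMATION RESULTS IN THE PLANE

**Theorem 2 (Shortest Cost/Distance Strategy).** *Consider a VSR instance in the Euclidean plane, with $k\ge2$.*

(i) *Every min-cost assignment $Q$ satisfies*
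$$PDP(Q)=O\Big(T+W/k+\sqrt{T\,(W/k)\log k}\Big)=O(\sqrt{\log k})\cdot OPT.$$

(ii) *For every $0<\varepsilon\le1/2$, some $\varepsilon$-optimal assignment $Q$ satisfies $PDP(Q)=O(\sqrt{\log(1/\varepsilon)})\cdot OPT$.*

**Proof.** We may suppose $W>0$.

(i) If two requests $(x,y)$ and $(x',y')$ cross, the triangle inequality through their common point gives $d(x,y')+d(x',y)<d(x,y)+d(x',y')$. So a min-cost assignment has no crossing. Apply Theorem 1 with $\lambda=\lceil\sqrt{BW/(kT)}\rceil$, then (E2) and (E1).

(ii) We use only the capacity $k'=\min(k,\lceil W/T\rceil)$. By (E1), $W/k'\le OPT$. Put $c=\lfloor\varepsilon k'/4\rfloor$.

If $c=0$, then $k'<4/\varepsilon$, and a min-cost assignment is suitable. This follows from Theorem 1 with capacity $k'$, or from $\mathrm{Trip}_1(Q)\le2W$ if $k'=1$.

If $c\ge1$, then $8\le k'\le2W/T$, so $2cT\le\varepsilon W$. Lemma 2, applied with capacity $k'$, then provides an $\varepsilon$-optimal assignment $Q$. Its auxiliary assignment $R'$ has minimum cost, hence no crossing. The bundle capacity $k''=\lfloor k'/c\rfloor$ satisfies $2\le k''\le8/\varepsilon$ and $ck''\ge k'/2$. Therefore $W(R')/k''\le2W/k'+T\le3\,OPT$. Theorem 1 gives $\mathrm{Trip}_{k''}(R')=O(\sqrt{\log(1/\varepsilon)})\cdot OPT$, and Lemma 2 concludes. □

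**Remark 1.** By (i), the strategy loses only a constant factor unless $T$ and $W/k$ are within a factor $\log k$ of each other.

**Remark 2 (Other cost coefficients).** The ratio $O(\sqrt{\log k})$ extends to the full objective of [11], namely $\alpha\cdot(\text{carriers})+\beta\cdot(\text{length})+\delta\cdot(\text{riding time})$, still without time limit. The optimum of a non trivial instance is at least $\alpha+\beta\max(T,W/k)+\delta W$. If $\beta<\delta$, serving the requests one by one costs at most $\alpha+\beta T+3\delta W$. Otherwise, use the capacity $k'=\min(k,\lfloor\beta/\delta\rfloor)$, with $k'=k$ if $\delta=0$. The riding term is then at most the length term, and $\beta W/k'\le\max(\beta W/k,\,2\delta W)$.

**Remark 3 (Manhattan distance).** Removing a crossing does not increase the Manhattan cost, and it decreases the Euclidean cost. So, if ties between Manhattan min-cost assignments are broken by Euclidean cost, the chosen assignment has no crossing. Since the two distances are within a factor $\sqrt2$, the bounds of (i) still hold. Theorem 4 shows that some tie-breaking rule is needed.

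## 6 WORST-CASE INSTANCES

### 6.1 The Euclidean Plane

**Theorem 3.** *Let $k\ge2$ and $0\le\varepsilon\le1/2$, with the convention $1/0=+\infty$. There is an instance in the Euclidean plane, with capacity $k$ and a unique min-cost assignment, in which every $\varepsilon$-optimal assignment $Q$ satisfies*
$$PDP(Q)=\Omega\big(\sqrt{\log\min(k,1/\varepsilon)}\big)\cdot OPT.$$

**Proof.** Put $J=\lfloor\frac1{15}\log_2\min(k,1/\varepsilon)\rfloor$. If $J=0$, any instance with one excess and one deficit station will do. Otherwise, set
$$N=4^J,\qquad\mu=\lfloor k/(JN)\rfloor\ge1,\qquad m_j=\mu\,4^{J-j}\quad(1\le j\le J).$$
Then $\mu JN\le k\le2\mu JN$ and $\varepsilon\le1/(4J^3N^5)$.

**The instance.** For each $a\in\{0,1\}^J$, take a *column* at abscissa $\sum_{i=1}^Ja_i4^i$. Place *sites* on it at ordinates $1,\dots,2^J$. There are $N$ sites in all, and *Depot* is at one of them.

For each $j$, join every site with $a_j=0$ to the site which lies at distance $4^j$ to its right, by a *link of type $j$*. There are $N/2$ links of each type. Number all the links, and raise the $i$-th one by $i\eta$, where $\eta=1/(JN)$. On a link of type $j$, put a station with $v=m_j$ at the left end and a station with $v=-m_j$ at the right end.

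The ordinates of distinct links differ by at least $\eta$. Stations which come from distinct sites are at least $1/2$ apart. All distances are at most $2N$.

**The optimum.** In every assignment, the signed horizontal displacements add up to $\sum_j(N/2)\,m_j4^j=\mu JN^2/2$. Only the assignment which follows the links has exactly this cost. So it is the unique min-cost assignment, and $W=\mu JN^2/2\le kN/2$.

Sweeping the columns alternately upwards and downwards gives $T\le N+8N/3<4N$. By (E3), $OPT\le21N$.

**Nearly optimal assignments.** Call a vehicle *regular* if it is assigned to the other end of its link. For any other vehicle, the distance from origin to destination exceeds the horizontal displacement by at least $\eta^2/(4N)$. So an $\varepsilon$-optimal assignment has at most
$$\varepsilon W\cdot4N/\eta^2=2\varepsilon\mu J^3N^5\le\mu/2$$
irregular vehicles. It therefore has at least $Nm_j/4$ regular vehicles of type $j$, for every $j$.

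**The length of a tour.** Consider a tour of length $L$ which performs such an assignment. A move between two distinct columns has *rank* $i$ if $i$ is the highest index at which their digits differ. Its length is then at least $\frac23\cdot4^i$. Let $X_j\ge1$ be the number of moves of rank at least $j$, and put $Y_j=4^jX_j$. Then
$$\sum_jY_j\le\frac43\sum_{\text{moves}}4^{\text{rank}}\le2L.$$

Fix $j$, and cut the tour at these $X_j$ moves. The digit $a_j$ is constant on each of the resulting stretches. So a regular vehicle of type $j$ stays on board until the end of the stretch where it is loaded, and also during the next move, whose length exceeds 1. In particular, none is loaded in the last stretch.

Suppose that $q$ such vehicles are loaded in one stretch. The last $i$ of them come from at least $\lceil i/m_j\rceil$ distinct sites. So the $i$-th from the end rides at least
$$\tfrac12(\lceil i/m_j\rceil-1)+1\ge i/(2m_j),$$
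and together they ride at least $q^2/(4m_j)$. By the Cauchy–Schwarz inequality over the $X_j$ relevant stretches, the riding time of type $j$ is at least
$$\frac{(Nm_j/4)^2}{4m_jX_j}=\frac{\mu N^3}{64\,Y_j}.$$

We sum over $j$ and use $\sum_j1/Y_j\ge J^2/(2L)$. This gives
$$2\mu JN\cdot L\ \ge\ kL\ \ge\ \frac{\mu N^3J^2}{128\,L}.$$
Hence $L\ge N\sqrt J/16\ge(\sqrt J/336)\cdot OPT$. □

Theorems 2 and 3 together determine the two ratios announced in the abstract.

**Remark 4.** The instance of Theorem 3 also shows that the factor $\sqrt{\log k}$ of Theorem 1 is best possible, even for disjoint horizontal requests which all point in the same direction.

### 6.2 The Manhattan Plane and Higher Dimension

The next examples place a hard Dial-a-Ride instance, in the spirit of the planar gap example of [7], inside a min-cost assignment.

**Theorem 4.** *Let $k=q^3$, with $q\ge2$ an integer. There are instances in which a min-cost assignment $Q$ satisfies $PDP(Q)=\Omega(k^{1/6})\cdot OPT$:*

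(i) *in the Manhattan plane;*

(ii) *in the Euclidean space $\mathbb R^5$, where $Q$ is moreover the unique min-cost assignment.*

**Proof.** We use sets $A$ and $A'$ of $q^2$ sites each, where $1\le i,j\le q$:

- in case (i), $A=\{(i,j)\}$ and $A'=\{(q+i,\,q+j)\}$;
- in case (ii), $A=\{(i,j,\sqrt{4q^2-i^2-j^2},0,0)\}$ and $A'=\{(0,0,0,i,j)\}$.

Put $v=q^2$ on $A$ and $v=-q^2$ on $A'$, and place *Depot* at a site. In both cases $d(a,a')$ is the sum of a function of $a\in A$ and a function of $a'\in A'$. So all assignments have the same cost. Let $Q$ send one vehicle from each $a$ to each $a'$. We have $T=O(q^2)$ and $W=O(q^5)$, so $OPT=O(q^2)$ by (E3).

Let a tour of length $L$ perform $Q$. Its riding time is at most $kL$, so at least half of the $q^4$ vehicles ride at most $\Lambda=2L/q$. Cover the tour by at most $q$ consecutive windows of length $\Lambda$. Each of these vehicles is served within two consecutive windows.

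Sites are at least 1 apart, so two consecutive windows meet at most $2\Lambda+1$ sites. They contain both ends of at most $(\Lambda+1)^2$ requests. Thus $q^4/2\le q(\Lambda+1)^2$, which gives $L=\Omega(q^{5/2})=\Omega(k^{1/6})\cdot OPT$.

For uniqueness in (ii), give each vehicle its own excess station, obtained by moving its origin a small distance $\eta$ towards its destination. Its distance to that destination decreases by exactly $\eta$. Its distance to any other site of $A'$ decreases by less than $\eta$, because its line meets the plane of $A'$ in a single point. So $Q$ becomes the unique min-cost assignment. For small $\eta$, the estimates above are unaffected. □

## 7 CONCLUSION

For non preemptive relocation without time limit in the Euclidean plane, committing to a min-cost assignment costs a factor $\Theta(\sqrt{\log k})$ in the worst case. The loss is thus unbounded, but far below the general guarantee $k+1$. A relative slack $\varepsilon$ on the assignment makes it independent of the capacity. Both facts rest on the absence of crossings, and the ratio is at least polynomial in $k$ in dimension 5. We leave open the dimensions 3 and 4, the best constants, and the effect of a finite makespan.
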